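# Directional Functional Thresholding and Minimax Rates for Sparse Covariance Function Estimation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Guo and Qiao (2024) showed that a sparse covariance function of $p$ random curves can be estimated from $n$ subjects at the rate $s_0(\log p/n)^{(1-q)/2}$ in the functional matrix $\ell_1$ norm. They assume sub-Gaussian curves, entropy and non-degeneracy conditions, and $\log p=o(n^{1/4})$. We propose to threshold each entry along a single direction learned from the data. The resulting estimator attains the same rate when the $L_2$ norms of the curves have bounded kurtosis and $\log p\lesssim n$. Under stronger fourth-moment conditions it attains the rate $s_0\{(1+R^{-1}\log p)/n\}^{(1-q)/2}$, where $R$ is an unknown effective rank of the curves. The logarithm thus disappears when $R\gtrsim\log p$. We then determine the minimax rate for every common marginal covariance function under three moment conditions. According to the condition, the price of the dimension is set by a truncated spectrum, by the Hilbert–Schmidt norm or by the operator norm of the marginal covariance.

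*Keywords:* Effective rank; Functional sparsity; Heavy tails; High-dimensional functional data; Median of means; Minimax lower bound.

## 1 Introduction

Dimension reduction and connectivity analysis for multivariate functional data both start from an estimated covariance function. In neuroimaging and other applications, the number of curves per subject can exceed the number of subjects. Let $\mathbf X_i=(X_{i1},\dots,X_{ip})^{\rm T}$, $i=1,\dots,n$, be independent and identically distributed vectors of random functions on a compact interval $\mathcal U$. Their covariance function $\boldsymbol\Sigma=(\Sigma_{jk})_{p\times p}$ has entries $\Sigma_{jk}(u,v)=\mathrm{cov}\{X_{ij}(u),X_{ik}(v)\}$. With $\|\cdot\|_{\mathcal S}$ the Hilbert–Schmidt norm, we measure the error of an estimator by
$$\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_1=\max_k\sum_{j=1}^p\|\widehat\Sigma_{jk}-\Sigma_{jk}\|_{\mathcal S}.$$

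Fang et al. (2024) extended the thresholding of covariance matrices (Bickel and Levina, 2008; Cai and Liu, 2011) to this setting. Their Theorem 1 gives the rate
$$s_0(\log p/n)^{(1-q)/2}\tag{1}$$
over a weighted $\ell_q$ ball of radius $s_0$. It requires sub-Gaussian standardized curves, polynomial packing numbers, pointwise variance factors bounded away from zero, variance functions with a bounded ratio of maximum to minimum, and $\log p=o(n^{1/4})$. Li, Qiao and Wang (2025), working with factor models, weakened some of these assumptions and introduced the trace weights that we use below. Their threshold is still at least of order $(\log p/n)^{1/2}$ times the total standard deviation of an entry. Al-Ghattas and Sanz-Alonso (2024) and Al-Ghattas et al. (2024) study a different problem, in which a single kernel is sparse and the loss is the operator norm.

For scalar data, (1) is the minimax rate (Cai and Zhou, 2012), and robust pilot estimators extend it to heavy tails (Avella-Medina et al., 2018). For functional data it can be pessimistic, since the noise in an entry is spread over many directions while a large deviation needs only one. A similar effect is known in group-sparse regression (Lounici et al., 2011). Puchkin, Noskov and Spokoiny (2023) established it for the Frobenius error of a single sample covariance matrix. They use an assumption of Hanson–Wright type and a sample size of at least the order of the sixth power of the effective rank. They also observe that sub-Gaussianity does not imply their assumption.

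This paper determines how far (1) can be improved. Our method uses a robust pilot estimator only to select a direction for each entry. The coefficient in that direction and its scale are estimated from fresh data, so the threshold adapts to the marginal spectra without estimating them. We show that the method attains (1) under a fourth-moment condition alone, whenever $\log p\lesssim n$, and that it improves on (1) under stronger conditions.

We also prove matching minimax bounds. Suppose that every curve has covariance function $K$ with unit trace, and, for this summary only, that its first $n$ eigenvalues sum to at least $1/2$. The minimax rate is then $s_0(n^{-1/2}+\omega)^{1-q}$, with $\omega$ as follows.

| Assumption | $\omega$ |
|---|---|
| The norm of each curve has bounded kurtosis | $\Vert K^*\Vert_{\mathcal S}$ |
| Linear functionals of each curve have bounded kurtosis, or each curve is Gaussian | $\Vert K\Vert_{\mathcal S}(\log p/n)^{1/2}$ |
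| The curves are jointly Gaussian, or linear in independent variables of bounded kurtosis | $\Vert K\Vert_{\rm op}(\log p/n)^{1/2}$ |

Here $K^*$ is the leading part of $K$ with trace $(\log p/n)^{1/2}$. In the first row, $\omega$ can decay as $n^{-1/4}$ over a range of sample sizes. To our knowledge, these spectrum-dependent minimax rates are new.

Section 2 describes the estimator, and Section 3 gives its convergence and support recovery properties. Section 4 presents the minimax rates for arbitrary $K$. The Supplementary Material contains all proofs. Curves are fully observed throughout.

## 2 Methodology

### 2.1 Functional thresholding

Let $\mathbb S=L_2(\mathcal U^2)$ and $(x\otimes y)(u,v)=x(u)y(v)$. We identify kernels with integral operators. We write $\|\cdot\|$ for the norm of $L_2(\mathcal U)$ and $\langle\cdot,\cdot\rangle$ for the inner product of either space. Put
$$\eta=(\log p)/n.$$

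As in Fang et al. (2024), a functional thresholding operator is a family of maps $s_\lambda:\mathbb S\to\mathbb S$, $\lambda\ge0$, such that for a constant $c_0$:

1. $\|Z-Q\|_{\mathcal S}\le\lambda$ implies $\|s_\lambda(Z)\|_{\mathcal S}\le c_0\|Q\|_{\mathcal S}$;
2. $\|Z\|_{\mathcal S}\le\lambda$ implies $s_\lambda(Z)=0$;
3. $\|s_\lambda(Z)-Z\|_{\mathcal S}\le\lambda$.

Examples are the soft rule $Z(1-\lambda/\|Z\|_{\mathcal S})_+$ and their functional SCAD and adaptive lasso rules.

### 2.2 Estimation

Fix $M\ge3$, which sets the confidence level. Let $m$ be the smallest odd integer with $m\ge8(M+3)\log p$, and let $b=\lfloor n/(6m)\rfloor$. The differences $(\mathbf X_{2i}-\mathbf X_{2i-1})/\sqrt2$ have mean zero and covariance function $\boldsymbol\Sigma$. Form three disjoint batches of them, denoted by $\mathbf D_i$, $\mathbf D_i'$ and $\mathbf D_i''$ for $i=1,\dots,mb$. For real numbers $W_1,\dots,W_{mb}$, let $\mathrm{mom}(W_i)$ be the median of their averages over $m$ consecutive groups of size $b$. For each $j\le k$ we take three steps.

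*Step 1: direction.* Define the pilot estimator
$$\widetilde\Sigma_{jk}\in\arg\min_Q\ \sup_{\|A\|_{\mathcal S}\le1}\big|\mathrm{mom}\big(\langle A,D_{ij}\otimes D_{ik}\rangle\big)-\langle A,Q\rangle\big|,\tag{2}$$
where $Q$ ranges over the span of the $m$ group averages of $D_{ij}\otimes D_{ik}$. This is a median-of-means estimator of the type introduced by Lugosi and Mendelson (2019). If $\widetilde\Sigma_{jk}=0$, our estimate is zero. Otherwise put
$$\widehat A=\widetilde\Sigma_{jk}/\|\widetilde\Sigma_{jk}\|_{\mathcal S}=\sum_ac_af_a\otimes f_a',$$
where the sum is a singular value decomposition.

*Step 2: coefficient and scale.* Choose $r\in\{1,2,3\}$ according to the moment condition assumed in Section 3, and let
$$g_1(x,y)=\|x\|\|y\|,\qquad g_2(x,y)=\sum_ac_a|\langle f_a,x\rangle\langle f_a',y\rangle|,\qquad g_3(x,y)=|\langle\widehat A,x\otimes y\rangle|.$$
Compute
$$\widehat\theta=\mathrm{mom}\big(\langle\widehat A,D'_{ij}\otimes D'_{ik}\rangle\big),\qquad\widehat\nu=\mathrm{mom}\big\{g_r(D'_{ij},D''_{ik})\big\}.$$

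*Step 3: thresholding.* For a constant $\delta>0$, set
$$\widehat\Sigma^{(r)}_{jk}=s_\lambda(\widehat\theta\widehat A)\quad\text{with}\quad\lambda=\delta\,\widehat\nu\,\eta^{1/2}.\tag{3}$$

Entries with $j>k$, in both (2) and (3), are obtained by transposition. We call $\widehat{\boldsymbol\Sigma}^{(r)}$ the directional functional thresholding estimator.

Projection on a direction learned from a separate sample is a familiar device in testing; see Kim and Ramdas (2024). The two arguments of $g_r$ come from different subjects, which allows the scale to be estimated with only four moments. We have not optimized the constants, and we do not study the cost of solving the $m$-dimensional convex problem (2).

## 3 Theoretical properties

Let $(Y_1,\dots,Y_p)^{\rm T}=\mathbf X_1-\mathbb E\mathbf X_1$, and let $(Y_1',\dots,Y_p')^{\rm T}$ be an independent copy. Denote the eigenvalues of $\Sigma_{jj}$ by $\mu_{j1}\ge\mu_{j2}\ge\cdots$ and its trace by $t_j=\mathbb E\|Y_j\|^2\in(0,\infty)$. Fix $\kappa\ge6$. Each result assumes one of Conditions 1–3, together with Condition 4.

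**Condition 1.** $\mathbb E\|Y_j\|^4\le\kappa t_j^2$ for all $j$.

**Condition 2.** $\mathbb E\langle f,Y_j\rangle^4\le\kappa(\mathbb E\langle f,Y_j\rangle^2)^2$ for all $j$ and $f\in L_2(\mathcal U)$.

**Condition 3.** Condition 2 holds, and $\mathrm{var}\langle A,Y_j\otimes Y_k\rangle\le\kappa\,\mathbb E\langle A,Y_j\otimes Y_k'\rangle^2$ for all $j,k$ and $A\in\mathbb S$.

**Condition 4.** $p\ge3$ and $n\ge C_0\log p$, where $C_0=102\kappa^2(8M+26)$.

Conditions 1–3 are successively stronger. Condition 1 holds if $Y_j(u)$ has kurtosis at most $\kappa$ for all $j$ and $u$. It therefore follows from the uniform sub-Gaussian bound on the standardized curves on which the proof of Fang et al. (2024) rests. Conditions 1 and 2 concern each curve separately. Condition 3 holds for jointly Gaussian curves and for independent component models. Section B.1 verifies these claims. The curves need not be continuous, and their variance functions may vanish, so Brownian motion is covered.

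For $0\le q<1$, with the convention $0^0=0$, consider the class
$$\mathcal D(q,s_0)=\Big\{\boldsymbol\Sigma\succeq0:\ \max_k\sum_{j=1}^p(t_jt_k)^{(1-q)/2}\|\Sigma_{jk}\|_{\mathcal S}^q\le s_0\Big\}.$$
Since $t_j\le|\mathcal U|\sup_u\Sigma_{jj}(u,u)$, the class of Fang et al. (2024) with radius $s_0$ is contained in $\mathcal D(q,|\mathcal U|^{1-q}s_0)$. Define
$$V^{(1)}_{jk}=t_jt_k,\qquad V^{(2)}_{jk}=\sum_a\mu_{ja}\mu_{ka},\qquad V^{(3)}_{jk}=\mu_{j1}\mu_{k1},\qquad\tau^{(r)}_{jk}=\Big(\frac{t_jt_k+V^{(r)}_{jk}\log p}{n}\Big)^{1/2},$$
and the effective ranks
$$R_1=1\ \le\ R_2=\min_j\frac{t_j^2}{\sum_a\mu_{ja}^2}\ \le\ R_3=\min_j\frac{t_j^2}{\mu_{j1}^2}.$$

**Theorem 1.** *Let $r\in\{1,2,3\}$, and suppose that Conditions $r$ and 4 hold. There is a constant $\delta_0=\delta_0(\kappa,M)$ such that, for $\delta\ge\delta_0$, with probability at least $1-p^{-M}$,*
$$\|\widehat\Sigma^{(r)}_{jk}-\Sigma_{jk}\|_{\mathcal S}\le C\min\big(\|\Sigma_{jk}\|_{\mathcal S},\tau^{(r)}_{jk}\big)\quad\text{for all }j,k.\tag{4}$$
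*On the same event, for every $(q,s_0)$ such that $\boldsymbol\Sigma\in\mathcal D(q,s_0)$,*
$$\|\widehat{\boldsymbol\Sigma}^{(r)}-\boldsymbol\Sigma\|_1\le Cs_0\Big(\frac{1+R_r^{-1}\log p}{n}\Big)^{(1-q)/2}.\tag{5}$$
*The constant $C$ depends only on $\kappa$, $M$, $\delta$ and $c_0$.*

With $r=1$, Theorem 1 gives (1) over a larger class, under four moments and for $\log p$ up to the order of $n$. A change of estimator is needed for this. Section B.2 shows that the estimator of Fang et al. (2024) is inconsistent for $n^{2/3}\ll\log p\ll n$, even with Gaussian data.

With $r=2$ or $3$, the bound (5) improves on (1) by a factor of order $\min(R_r,\log p)^{(1-q)/2}$. For example, if $\Sigma_{jj}(u,v)=e^{-|u-v|/h}$ on $[0,1]$, then $R_2\ge1/h$ and $R_3\ge1/(4h^2)$. The rate becomes $s_0n^{-(1-q)/2}$ once $h\lesssim1/\log p$ under Condition 2, or $h\lesssim(\log p)^{-1/2}$ under Condition 3.

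The entrywise bound also yields recovery of $\mathrm{supp}(\boldsymbol\Sigma)=\{(j,k):\Sigma_{jk}\ne0\}$.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\|\Sigma_{jk}\|_{\mathcal S}>C\tau_{jk}^{(r)}$ for all $(j,k)\in\mathrm{supp}(\boldsymbol\Sigma)$, with $C$ as in (4). Then $\mathrm{supp}(\widehat{\boldsymbol\Sigma}^{(r)})=\mathrm{supp}(\boldsymbol\Sigma)$ with probability at least $1-p^{-M}$.*

## 4 Minimax rates

### 4.1 Matching bounds for every spectrum

Let $K=\sum_{a\ge1}\mu_a\phi_a\otimes\phi_a$ be any covariance function, with $\mu_1\ge\mu_2\ge\dots\ge0$ and $(\phi_a)$ orthonormal. By rescaling, we assume $\sum_a\mu_a=1$. Let $\mathcal P_r(K,q,s_0)$ be the set of distributions that satisfy Condition $r$, have $\Sigma_{jj}=K$ for all $j$, and have $\boldsymbol\Sigma\in\mathcal D(q,s_0)$.

Define the truncated covariance $K^*=\sum_a\mu_a^*\phi_a\otimes\phi_a$ by
$$\sum_{a\le l}\mu_a^*=\min\Big(\sum_{a\le l}\mu_a,\ \eta^{1/2}\Big),\qquad l\ge1.$$
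With $T=\sum_{a\le n}\mu_a$, put
$$\alpha_1=\min(n^{-1/2},\|K\|_{\mathcal S}),\qquad\alpha_2=\alpha_3=\Big(\frac{T^2}n+\sum_{a>n}\mu_a^2\Big)^{1/2},$$
$$\omega_1=\|K^*\|_{\mathcal S},\qquad\omega_2=\|K\|_{\mathcal S}\,\eta^{1/2},\qquad\omega_3=\mu_1\eta^{1/2},\qquad\psi_r=\max(\alpha_r,\omega_r).$$
The term $\alpha_r$ is the cost of estimating a non-zero entry, and $\omega_r$ is the cost of locating it. The bound $\mu_{n+1}\le T/n$ and the Cauchy–Schwarz inequality give
$$Tn^{-1/2}\le\alpha_2\le\alpha_1\le n^{-1/2}.\tag{6}$$

**Theorem 3.** *Let $r\in\{1,2,3\}$, $0\le q<1$ and $0<\gamma<1$. Suppose that Condition 4 holds and that $2\|K\|_{\mathcal S}^q\le s_0\le p^\gamma\psi_r^q$. There are constants $C=C(\kappa,M)$ and $c=c(\gamma)>0$ such that*
$$\inf_{\widehat{\boldsymbol\Sigma}}\ \sup_{P\in\mathcal P_r(K,q,s_0)}P\big(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_1>Cs_0\psi_r^{1-q}\big)\le p^{-M},\tag{7}$$
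$$\inf_{\widehat{\boldsymbol\Sigma}}\ \sup_{P\in\mathcal P_r(K,q,s_0)}P\big(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_1\ge cs_0\psi_r^{1-q}\big)\ge1/16.\tag{8}$$
*For $r=2$, (8) holds even if every curve is required to be Gaussian. For $r=3$, it holds even if the curves are required to be jointly Gaussian.*

The constants do not depend on $K$, which may change with $n$ and $p$. The restrictions on $s_0$ are used only for (8). Restrictions of this kind are necessary. The class is empty if $s_0<\|K\|_{\mathcal S}^q$, and the proof of (7) shows that an error of order $p\psi_r$ is attainable without sparsity.

Taking $K\equiv1$ on $[0,1]$ shows that (1) cannot be improved uniformly over all spectra. To see how the rates separate, let $K$ have $R\le n$ eigenvalues equal to $1/R$. Then
$$\psi_1\asymp\frac1{\sqrt n}+\min\Big(\eta^{1/2},\frac{\eta^{1/4}}{\sqrt R}\Big),\qquad\psi_2\asymp\frac1{\sqrt n}+\frac{\eta^{1/2}}{\sqrt R},\qquad\psi_3\asymp\frac1{\sqrt n}+\frac{\eta^{1/2}}R.$$
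In particular, $\psi_1\asymp R^{-1/2}(\log p/n)^{1/4}$ for $R^2/\log p\le n\le R^2\log p$. Also, when $1\ll R\ll\log p$, curves that are individually Gaussian are strictly harder than jointly Gaussian ones. Neither effect occurs for scalar data, where $R=1$ and the three rates agree.

### 4.2 Adaptation

Suppose that $T$ is bounded away from zero, so that $n$ principal components explain a fixed share of the variance. By (5) and (6), $\widehat{\boldsymbol\Sigma}^{(2)}$ and $\widehat{\boldsymbol\Sigma}^{(3)}$ then attain the minimax rates without knowledge of $K$, $q$ or $s_0$. The same is true of $\widehat{\boldsymbol\Sigma}^{(1)}$ when $\eta^{1/2}\le\mu_1$.

If $(q,s_0)$ is known, one estimator serves all three conditions. Let $\check{\boldsymbol\Sigma}$ be obtained by applying the soft rule to every $\widetilde\Sigma_{jk}$, at the smallest common level for which $\max_k\sum_j\|\check\Sigma_{jk}\|_{\mathcal S}^q\le s_0$.

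**Theorem 4.** *Suppose that Condition 4 holds. For every $K$, $r$ and $P\in\mathcal P_r(K,q,s_0)$, with probability at least $1-p^{-M}$,*
$$\|\check{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_1\le C(\kappa,M)\,s_0(n^{-1/2}+\omega_r)^{1-q}.$$

Thus $\check{\boldsymbol\Sigma}$ is rate optimal simultaneously for $r=1,2,3$ and all $K$ with $T$ bounded away from zero. When $T\to0$, our proof of (7) uses an estimator that depends on $K$, and we do not claim adaptation in that regime.

---

# Supplementary Material

Section A proves the theorems. Section B verifies the examples mentioned in Section 3.

## A Technical proofs

### A.1 Upper bounds

Condition 4 gives $m\le(8M+26)\log p$, and hence
$$b\ge16\kappa^2,\qquad mb\ge n/12,\qquad1/b\le C_1\eta\quad\text{with }C_1=12(8M+26).\tag{S.1}$$

Each of Conditions 1–3 passes from $Y$ to $D=(Y-Y')/\sqrt2$ with the same $\kappa$. Indeed, for independent copies $W,W'$ of a centered Hilbert-valued variable,
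$$\mathbb E\|W-W'\|^4=2\mathbb E\|W\|^4+2(\mathbb E\|W\|^2)^2+4\mathbb E\langle W,W'\rangle^2\le2\mathbb E\|W\|^4+6(\mathbb E\|W\|^2)^2.$$
As $(2\kappa+6)/4\le\kappa$, this handles Conditions 1 and 2. For Condition 3, write
$$2\langle A,D_j\otimes D_k\rangle=\langle A,Y_j\otimes Y_k+Y_j'\otimes Y_k'\rangle-\langle A,Y_j\otimes Y_k'+Y_j'\otimes Y_k\rangle.$$
The two terms are uncorrelated. Their variances are at most $2\kappa$ and $4$ times $\mathbb E\langle A,Y_j\otimes Y_k'\rangle^2$, a quantity that depends only on $\Sigma_{jj}$ and $\Sigma_{kk}$. Finally, $(2\kappa+4)/4\le\kappa$.

For non-negative sequences $x$ and $\mu$, with $\mu$ non-increasing, write $x\prec\mu$ if any $l$ terms of $x$ sum to at most $\mu_1+\dots+\mu_l$, for every $l$. Ky Fan's maximum principle states that $(\langle f_a,Kf_a\rangle)_a\prec\mu$ whenever $(f_a)$ is orthonormal and the covariance operator $K$ has eigenvalues $\mu$.

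**Lemma A1.** *(a) If $x\prec\mu$ and $y\prec\mu'$, then $\sum_ax_ay_a\le\sum_a\mu_a\mu_a'$.*

*(b) If the covariance operators of two random functions have eigenvalues $\mu$ and $\mu'$, their cross-covariance $Q$ satisfies $\|Q\|_{\mathcal S}^2\le\sum_a\mu_a\mu_a'$.*

**Proof.** For (a), it suffices to treat finite sums. By the rearrangement inequality we may take $x$ and $y$ non-increasing. Two summations by parts then give $\sum x_ay_a\le\sum\mu_ay_a\le\sum\mu_a\mu_a'$.

For (b), the $a$th singular value of $Q$ is the covariance of the projections on its $a$th pair of singular functions. Its square is at most the product of the two variances. Now apply Ky Fan's principle and (a). $\square$

The next lemma follows the argument of Lugosi and Mendelson (2019). We need a version with first absolute moments in place of directional variances.

**Lemma A2.** *Let $Z_1,\dots,Z_m$ be i.i.d. in a separable Hilbert space with mean $\zeta$, where $m$ is odd. Suppose that $\mathbb E\|Z_1-\zeta\|^2\le v^2$ and $\sup_{\|A\|\le1}\mathbb E|\langle A,Z_1-\zeta\rangle|\le w$.*

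*(a) Let $\widehat\zeta$ minimize $\Delta(z)=\sup_{\|A\|\le1}|\mathrm{med}_i\langle A,Z_i\rangle-\langle A,z\rangle|$ over the span of the $Z_i$. Then $\|\widehat\zeta-\zeta\|\le8w+16v/\sqrt m$ with probability at least $1-e^{-m/8}$.*

*(b) If the $Z_i$ are real, then $|\mathrm{med}_iZ_i-\zeta|\le2v$ with probability at least $1-e^{-m/8}$.*

**Proof.** Let $\rho=4w+8v/\sqrt m$, which we may assume positive. Put $\chi(x)=\min(|x|/\rho,1)$ and
$$F=\sup_{\|A\|\le1}\frac1m\sum_i\chi(\langle A,Z_i-\zeta\rangle).$$
With independent Rademacher signs $e_i$, symmetrization and contraction give
$$\mathbb EF\le\frac w\rho+\frac2\rho\,\mathbb E\Big\|\frac1m\sum_ie_i(Z_i-\zeta)\Big\|\le\frac{w+2v/\sqrt m}\rho=\frac14.$$
By the bounded differences inequality, $F<1/2$ with probability at least $1-e^{-m/8}$. On this event, for every $A$ in the unit ball, fewer than half of the $|\langle A,Z_i-\zeta\rangle|$ reach $\rho$. Hence $\Delta(\zeta)\le\rho$.

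Let $\Pi$ be the orthogonal projection on the span of the $Z_i$. Replacing $A$ by $\Pi A$ shows that $\Delta(\Pi\zeta)\le\Delta(\zeta)$. The function $\Delta$ is continuous and coercive on the span, so $\widehat\zeta$ exists. Therefore $\|\widehat\zeta-\zeta\|\le\Delta(\widehat\zeta)+\Delta(\zeta)\le2\rho$.

For (b), Chebyshev's inequality gives $P(|Z_i-\zeta|>2v)\le1/4$. Hoeffding's inequality completes the proof. $\square$

In the next two lemmas, fix $j,k$ and a kernel $A=\sum_ac_af_a\otimes f_a'$ of unit norm, written in its singular value decomposition. Define $g_r$ as in Step 2, with $A$ in place of $\widehat A$. Put $x_a=\mathbb E\langle f_a,Y_j\rangle^2$, $y_a=\mathbb E\langle f_a',Y_k\rangle^2$ and
$$v_1=(t_jt_k)^{1/2},\qquad v_2=\sum_ac_a(x_ay_a)^{1/2},\qquad v_3=\big(\mathbb E\langle A,Y_j\otimes Y_k'\rangle^2\big)^{1/2}.$$

**Lemma A3.** *Under Condition $r$,*
$$v_r^2\le V_{jk}^{(r)},\qquad\mathrm{var}\langle A,Y_j\otimes Y_k\rangle\le\kappa v_r^2,\qquad\mathbb Eg_r(Y_j,Y_k')^2\le v_r^2,\qquad\mathbb Eg_r(Y_j,Y_k')\ge v_r/\kappa.$$

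**Proof.** Hölder's inequality gives $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$. Consequently,
$$\mathbb EW^4\le L(\mathbb EW^2)^2\quad\Longrightarrow\quad\mathbb E|W|\ge(\mathbb EW^2/L)^{1/2}.\tag{S.2}$$

Let $r=1$. The first and third claims are equalities. The variance is at most $\mathbb E\|Y_j\|^2\|Y_k\|^2\le\kappa t_jt_k$. The last claim follows from independence and (S.2), applied to $\|Y_j\|$ and $\|Y_k'\|$.

Let $r=2$. The Cauchy–Schwarz inequality and Lemma A1(a) give $v_2^2\le\sum_ax_ay_a\le V_{jk}^{(2)}$. By Condition 2, the $L_2(P)$ norm of $\langle f_a,Y_j\rangle\langle f_a',Y_k\rangle$ is at most $(\kappa x_ay_a)^{1/2}$. With $Y_k'$ in place of $Y_k$, it equals $(x_ay_a)^{1/2}$. Minkowski's inequality now gives the second and third claims. The last follows by applying (S.2) to each factor of each term.

Let $r=3$. We have $v_3^2=\|\Sigma_{jj}^{1/2}A\Sigma_{kk}^{1/2}\|_{\mathcal S}^2\le\mu_{j1}\mu_{k1}$. The second claim is Condition 3, and the third is an equality. For any bounded operator $B$, expansion in an orthonormal basis, Minkowski's inequality and Condition 2 give
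$$\mathbb E\|BY_k\|^4\le\kappa(\mathbb E\|BY_k\|^2)^2.\tag{S.3}$$
Conditioning on $Y_k'$, we obtain $\mathbb Eg_3(Y_j,Y_k')^4\le\kappa\,\mathbb E\|\Sigma_{jj}^{1/2}AY_k'\|^4\le\kappa^2v_3^4$. Now apply (S.2). $\square$

Under Condition 1, a variance bound does not give the sharp rate, and we use the following lemma. Define the non-increasing sequence $\mu_j^*$ by $\sum_{a\le l}\mu^*_{ja}=\min(\sum_{a\le l}\mu_{ja},\,t_j\eta^{1/2})$.

**Lemma A4.** *Let $W_i=\langle A,D_{ij}\otimes D_{ik}\rangle$ and $C_2=(\kappa C_1)^{1/2}$. Under Conditions 1 and 4,*
$$\mathbb E\Big|\frac1b\sum_{i\le b}W_i-\mathbb EW_1\Big|\le2C_2\Big(\sum_a\mu^*_{ja}\mu^*_{ka}\Big)^{1/2}.$$

**Proof.** By symmetrization, the left side is at most $2b^{-1}\mathbb ES$, where $S=(\sum_{i\le b}W_i^2)^{1/2}$. Put $w_i=|W_i|/S$, with $w_i=0$ if $S=0$. Then $\sum_iw_i^2\le1$ and
$$S=\sum_iw_i|W_i|\le\sum_ac_a\sum_iw_i|\langle f_a,D_{ij}\rangle\langle f_a',D_{ik}\rangle|.$$
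Define
$$\bar x_a=\frac1b\,\mathbb E\sum_iw_i\langle f_a,D_{ij}\rangle^2,\qquad\bar y_a=\frac1b\,\mathbb E\sum_iw_i\langle f_a',D_{ik}\rangle^2.$$
Two applications of the Cauchy–Schwarz inequality give
$$b^{-1}\mathbb ES\le\sum_ac_a(\bar x_a\bar y_a)^{1/2}\le\Big(\sum_a\bar x_a\bar y_a\Big)^{1/2}.$$
Since $w_i\le1$, we have $\bar x_a\le x_a$, and so $\bar x\prec\mu_j$. Moreover,
$$\sum_a\bar x_a\le\frac1b\,\mathbb E\sum_iw_i\|D_{ij}\|^2\le\frac1b\,\mathbb E\Big(\sum_i\|D_{ij}\|^4\Big)^{1/2}\le(\kappa/b)^{1/2}t_j\le C_2t_j\eta^{1/2}.$$
As $C_2\ge1$, these two facts give $\bar x/C_2\prec\mu_j^*$. Likewise $\bar y/C_2\prec\mu_k^*$. Lemma A1(a) completes the proof. $\square$

**Lemma A5.** *Under Conditions $r$ and 4, for each $(j,k)$, with probability at least $1-e^{-m/8}$,*
$$\|\widetilde\Sigma_{jk}-\Sigma_{jk}\|_{\mathcal S}\le C(\kappa,M)\Big[\Big(\frac{t_jt_k}n\Big)^{1/2}+\min\Big(\eta V^{(r)}_{jk},\ \sum_a\mu^*_{ja}\mu^*_{ka}\Big)^{1/2}\Big].$$

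**Proof.** Condition 1 holds in every case, by (S.3). Apply Lemma A2(a) to the group averages of $D_{ij}\otimes D_{ik}$, with $v^2=\kappa t_jt_k/b$. For $w$, take the smaller of $(\kappa V^{(r)}_{jk}/b)^{1/2}$, which is valid by Lemma A3, and the bound in Lemma A4. Then use (S.1). $\square$

**Proof of Theorem 1.** Fix $j\le k$. If $\widetilde\Sigma_{jk}=0$, the error equals both $\|\Sigma_{jk}\|_{\mathcal S}$ and the pilot error, so Lemma A5 gives (4).

Otherwise condition on the first batch, which fixes $A=\widehat A$, and let $\theta=\langle A,\Sigma_{jk}\rangle$. By Lemmas A2(b) and A3, with conditional probability at least $1-2e^{-m/8}$,
$$|\widehat\theta-\theta|\le2(\kappa/b)^{1/2}v_r,\qquad|\widehat\nu-\mathbb Eg_r(D'_{1j},D''_{1k})|\le\frac{2v_r}{\sqrt b}\le\frac{v_r}{2\kappa}.$$
Since $v_r/\kappa\le\mathbb Eg_r\le v_r$, it follows that $v_r/(2\kappa)\le\widehat\nu\le2v_r$. Take $\delta_0=4\kappa^{3/2}C_1^{1/2}$. Then
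$$|\widehat\theta-\theta|\le\lambda\le2\delta\big(\eta V_{jk}^{(r)}\big)^{1/2}.$$

The first property of $s_\lambda$, with $Q=\theta A$, gives $\|\widehat\Sigma_{jk}^{(r)}\|_{\mathcal S}\le c_0|\theta|\le c_0\|\Sigma_{jk}\|_{\mathcal S}$. The error is therefore at most $(1+c_0)\|\Sigma_{jk}\|_{\mathcal S}$.

Next, $\theta A$ is the orthogonal projection of $\Sigma_{jk}$ on a line that contains $\widetilde\Sigma_{jk}$. The third property of $s_\lambda$ gives
$$\|\widehat\Sigma^{(r)}_{jk}-\Sigma_{jk}\|_{\mathcal S}\le2\lambda+\|\theta A-\Sigma_{jk}\|_{\mathcal S}\le2\lambda+\|\widetilde\Sigma_{jk}-\Sigma_{jk}\|_{\mathcal S}.$$
On the event of Lemma A5, this is at most $C\tau_{jk}^{(r)}$. The total failure probability over all pairs is at most $3p^2e^{-m/8}\le p^{-M}$, which proves (4).

Finally, $V_{jk}^{(r)}\le t_jt_k/R_r$, using the Cauchy–Schwarz inequality when $r=2$. Apply $\min(x,\tau)\le x^q\tau^{1-q}$ in (4) and sum over $j$ to obtain (5). $\square$

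**Proof of Theorem 2.** Work on the event (4). If $\Sigma_{jk}=0$, then $\widehat\Sigma_{jk}^{(r)}=0$. If $\widehat\Sigma_{jk}^{(r)}=0$, then $\|\Sigma_{jk}\|_{\mathcal S}\le C\tau_{jk}^{(r)}$, which forces $\Sigma_{jk}=0$. $\square$

**Lemma A6.** *Suppose that $\max_k\sum_j\|\Sigma_{jk}\|_{\mathcal S}^q\le s_0$ and $\max_{j,k}\|Q_{jk}-\Sigma_{jk}\|_{\mathcal S}\le\epsilon$. Apply the soft rule to all $Q_{jk}$, at the smallest common level for which the result $\check{\mathbf Q}$ satisfies the same $\ell_q$ constraint. Then $\|\check{\mathbf Q}-\boldsymbol\Sigma\|_1\le4s_0\epsilon^{1-q}$.*

**Proof.** The constraint function is non-increasing and right-continuous in the level. The level $\epsilon$ is feasible, because $(\|Q_{jk}\|_{\mathcal S}-\epsilon)_+\le\|\Sigma_{jk}\|_{\mathcal S}$. The smallest feasible level therefore exists and is at most $\epsilon$, so every entry has error at most $2\epsilon$. By subadditivity of $x\mapsto x^q$,
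$$\sum_j\|\check Q_{jk}-\Sigma_{jk}\|_{\mathcal S}\le(2\epsilon)^{1-q}\sum_j\big(\|\check Q_{jk}\|_{\mathcal S}^q+\|\Sigma_{jk}\|_{\mathcal S}^q\big)\le4s_0\epsilon^{1-q}.\qquad\square$$

**Proof of Theorem 4.** Lemma A5 and a union bound give $\max_{j,k}\|\widetilde\Sigma_{jk}-\Sigma_{jk}\|_{\mathcal S}\le C(n^{-1/2}+\omega_r)$ with probability at least $1-p^{-M}$. Apply Lemma A6. $\square$

**Proof of (7) in Theorem 3.** By Lemma A6, it suffices to construct $Q_{jk}$ with maximal error at most $C\psi_r$, with probability at least $1-p^{-M}$.

Let $r=1$. If $n^{-1/2}\le\|K\|_{\mathcal S}$, take $Q_{jk}=\widetilde\Sigma_{jk}$. Otherwise take $Q_{jk}=0$, whose error is at most $\|K\|_{\mathcal S}=\alpha_1$ by Lemma A1(b).

Let $r\in\{2,3\}$, and let $\Pi$ be the projection on the span of $\phi_1,\dots,\phi_n$. The curves $\Pi X_{ij}$ satisfy Condition $r$ and have trace $T$. By Lemma A5, the pilot computed from them estimates every $\Pi\Sigma_{jk}\Pi$ within $C(Tn^{-1/2}+\omega_r)$. The remaining bias is $(I-\Pi)\Sigma_{jk}+\Pi\Sigma_{jk}(I-\Pi)$. By Lemma A1(b), each of its two terms has squared norm at most
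$$\sum_a\mu_a\mu_{n+a}\le T\mu_{n+1}+\sum_{a>n}\mu_a^2\le\alpha_2^2.\qquad\square$$

### A.2 Lower bounds

Write $\psi=\psi_r$ and $d=\lfloor s_0/(2\psi^q)\rfloor$. Since $\psi\le\|K\|_{\mathcal S}$, the assumptions of Theorem 3 give
$$1\le d\le p^\gamma/2,\qquad d\psi\ge s_0\psi^{1-q}/4.\tag{S.4}$$
A covariance function with all diagonal entries equal to $K$ belongs to $\mathcal D(q,s_0)$ provided that
$$\max_k\sum_{j\ne k}\|\Sigma_{jk}\|_{\mathcal S}^q\le d\psi^q.\tag{S.5}$$

In each construction, $d$ curves are correlated with the last curve. For an arbitrary estimator, we bound from below
$$\mathcal L=\sum_{k<p}\|\widehat\Sigma_{kp}-\Sigma_{kp}\|_{\mathcal S}\le\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_1.$$
All distributions are centered, all auxiliary variables are independent, and KL denotes the Kullback–Leibler divergence for one observation.

We use one fact twice. If $Y$ is conditionally a centered Gaussian with random trace $\Theta$, and $\mathbb E\Theta=1$, then
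$$\mathbb E\|Y\|^4\le3\,\mathbb E\Theta^2=3(1+\mathrm{var}\,\Theta).\tag{S.6}$$
Placing the signal on a rare event is a standard device for heavy-tailed lower bounds (Devroye et al., 2016). Here the signal must also fit within the prescribed spectrum.

**Lemma A7.** *Suppose that $p^{1-\gamma}\ge16$, and let $c_1=\{(1-\gamma)/8\}^{1/2}$. For every estimator there is $P\in\mathcal P_r(K,q,s_0)$ with $P(\mathcal L\ge c_1d\omega_r/4)\ge1/3$.*

**Proof.** Choose $d$ disjoint groups in $\{1,\dots,p-1\}$, each of size $J=\lfloor(p-1)/d\rfloor$. By (S.4), $J\ge\lfloor p^{1-\gamma}\rfloor$. Hence $J\ge16$ and $\log J\ge\frac12(1-\gamma)\log p$. The parameter selects one *active* index in each group.

*Construction for $r=3$.* Let $\beta=c_1\eta^{1/2}$, and let the $z_{ka}$ be standard normal. Put $Y_k=\sum_a\mu_a^{1/2}z_{ka}\phi_a$, except that for active $k$ the score $z_{k1}$ is replaced by $\beta z_{p1}+(1-\beta^2)^{1/2}z_{k1}$. The curves are jointly Gaussian. Let $H=\mu_1\phi_1\otimes\phi_1$. The divergence from the law in which one active index is made inactive is $-\frac12\log(1-\beta^2)\le c_1^2\eta$.

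*Construction for $r=1,2$.* Set
$$(\pi,H,\beta)=(\eta,K^*,c_1)\ \text{ if }r=1,\qquad(\pi,H,\beta)=(1,K,c_1\eta^{1/2})\ \text{ if }r=2.$$
Let $B\sim\mathrm{Bernoulli}(\pi)$, $G\sim N(0,H)$ and $G_k\sim N(0,K-H)$. Put $e_p=1$. For $k<p$, let $e_k$ be a random sign with mean $\beta$ if $k$ is active and mean zero otherwise. Define
$$Y_k=\pi^{-1/2}Be_kG+G_k.$$
For $r=2$, each $Y_k$ is exactly $N(0,K)$, so Condition 2 holds. For $r=1$, the trace conditional on $(B,e_k)$ has variance at most $(\mathrm{tr}\,H)^2/\pi=1$, so Condition 1 holds by (S.6).

The observation is a function of $B$, $G$, $(G_k)$ and $(Be_k)$. The divergence of a sign with mean $\beta$ from a symmetric sign is at most their $\chi^2$ divergence, which is $\beta^2$. Making one active index inactive therefore gives divergence at most $\pi\beta^2=c_1^2\eta$.

*Testing.* In all three cases $\Sigma_{kk}=K$. Also, $\Sigma_{kp}=\Sigma_{pk}=\beta H$ for active $k$, and $\Sigma_{kl}=\beta^2H$ for distinct active $k,l$. All other off-diagonal entries vanish. Put $\rho=\beta\|H\|_{\mathcal S}=c_1\omega_r$. Since $\rho\le\psi$, (S.5) holds.

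In each group, guess the index that maximizes $\|\widehat\Sigma_{kp}\|_{\mathcal S}$. If the guess $l$ differs from the active index $k$, the group contributes at least
$$\|\widehat\Sigma_{lp}\|_{\mathcal S}+\|\widehat\Sigma_{kp}-\beta H\|_{\mathcal S}\ge\|\widehat\Sigma_{kp}\|_{\mathcal S}+\|\widehat\Sigma_{kp}-\beta H\|_{\mathcal S}\ge\rho$$
to $\mathcal L$.

Draw the active indices independently and uniformly. Given the other indices, the mutual information between one of them and the sample is at most $nc_1^2\eta\le\frac14\log J$. By Fano's inequality, each guess is wrong with probability at least $3/4-\log2/\log J\ge1/2$. The number of wrong guesses is at most $d$ and has mean at least $d/2$. It is therefore at least $d/4$ with probability at least $1/3$. $\square$

For the term $\alpha_r$, we need Assouad's argument on a large subset of a cube.

**Lemma A8.** *Let $(E_i)_{i\in\mathcal I}$ be a finite orthogonal family in $\mathbb S$ with $\sum_i\|E_i\|_{\mathcal S}^2=\rho^2>0$. Let $\mathcal G$ contain at least three quarters of the sign arrays $\sigma=(\sigma_{ki})_{k\le d,\,i\in\mathcal I}$. For $\sigma\in\mathcal G$, let $P_\sigma$ have $\Sigma_{kp}=\sum_i\sigma_{ki}E_i$ for $k\le d$. Suppose that $\mathrm{KL}(P_\sigma,P_{\sigma'})\le1/(2n)$ whenever $\sigma,\sigma'\in\mathcal G$ differ in one coordinate. Then every estimator satisfies*
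$$\max_{\sigma\in\mathcal G}P_\sigma(\mathcal L\ge d\rho/16)\ge1/16.$$

**Proof.** Let $\widehat\sigma_{ki}$ be the sign of $\langle\widehat\Sigma_{kp},E_i\rangle$, and put
$$W_k=\rho^{-2}\sum_i\|E_i\|_{\mathcal S}^2\,I(\widehat\sigma_{ki}\ne\sigma_{ki})\in[0,1].$$
Bessel's inequality gives $\|\widehat\Sigma_{kp}-\Sigma_{kp}\|_{\mathcal S}\ge\rho W_k^{1/2}\ge\rho W_k$.

Fix a coordinate. At least half of the cube's edges in that direction have both endpoints in $\mathcal G$. On each such edge, Pinsker's inequality bounds the total variation distance between the laws of the two samples by $1/2$. The two probabilities of a wrong sign thus sum to at least $1/2$. Under the uniform prior on $\mathcal G$, each sign is therefore wrong with probability at least $1/8$.

The variable $d^{-1}\sum_kW_k$ lies in $[0,1]$ and has mean at least $1/8$. It is consequently at least $1/16$ with probability at least $1/16$. $\square$

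**Lemma A9.** *For every estimator there is $P\in\mathcal P_r(K,q,s_0)$ with $P(\mathcal L\ge d\alpha_r/512)\ge1/16$.*

**Proof.** We apply Lemma A8 with $\alpha_r/32\le\rho\le\alpha_r$.

*Construction for $r=1$.* Let $\vartheta=\alpha_1/\|K\|_{\mathcal S}\le1$, and choose $N$ with $\sum_{a\le N}\mu_a^2\ge\|K\|_{\mathcal S}^2/4$. For $a\le N$, let $B_a\sim\mathrm{Bernoulli}(1/n)$ and $z_a\sim N(0,1)$. Put $e_{pa}=1$. Let $e_{ka}$ be a random sign with mean $\sigma_{ka}/4$ for $k\le d$, and with mean zero for $d<k<p$. Define
$$Y_k=\sum_{a\le N}(n\vartheta\mu_a)^{1/2}B_ae_{ka}z_a\phi_a+G_k,\qquad G_k\sim N\Big(0,\ K-\vartheta\sum_{a\le N}\mu_a\phi_a\otimes\phi_a\Big).$$
Then $\Sigma_{kk}=K$. Given the $B_a$ and the signs, $Y_k$ is Gaussian with trace $1+\vartheta\sum_{a\le N}\mu_a(nB_a-1)$. This trace has variance at most $n\alpha_1^2\le1$, so Condition 1 holds by (S.6).

Here $E_a=\vartheta\mu_a\phi_a\otimes\phi_a/4$, and $\alpha_1/8\le\rho\le\alpha_1/4$. For distinct $k,l\le d$ we have $\|\Sigma_{kl}\|_{\mathcal S}=\rho/4$. Curves with $d<k<p$ are uncorrelated with all others, so (S.5) holds. As in Lemma A7, changing one sign $\sigma_{ka}$ matters only when $B_a=1$. It gives divergence at most $\frac1{4n}\log(5/3)\le1/(2n)$. We may take $\mathcal G$ to be the whole cube.

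*Construction for $r=2,3$.* Let $I_0=\{1,\dots,n\}$ and $I_h=\{2^{h-1}n+1,\dots,2^hn\}$ for $h\ge1$. Put $N_h=|I_h|$ and $T_h=\sum_{a\in I_h}\mu_a$. The Cauchy–Schwarz inequality gives $\sum_hT_h^2/N_h\le\alpha_2^2$. For $h\ge1$, monotonicity of the eigenvalues gives
$$\sum_{a\in I_h}\mu_a^2\le N_h(T_{h-1}/N_{h-1})^2\le2T_{h-1}^2/N_{h-1}.$$
Hence $\alpha_2^2\le3\sum_hT_h^2/N_h$. Let $\beta=1/16$. We can then choose a finite $\bar h$ such that
$$\rho:=\beta\Big(\sum_{h\le\bar h}T_h^2/N_h\Big)^{1/2}\in[\alpha_2/32,\ \alpha_2/16].$$

Take $\mathcal I=\bigcup_{h\le\bar h}I_h\times I_h$. For $k\le d$, let $\Lambda_k$ be the block-diagonal matrix with entries $\beta\sigma_{k,aa'}N_h^{-1/2}$ for $a,a'\in I_h$. Start with independent $N(0,K)$ curves, and let $\mathbf z_k$ be the vector of the first $2^{\bar h}n$ standard normal scores of curve $k$. For $k\le d$, replace $\mathbf z_k$ by
$$\Lambda_k\mathbf z_p+(I-\Lambda_k\Lambda_k^{\rm T})^{1/2}\mathbf z_k.$$
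This is well defined when $\|\Lambda_k\|_{\rm op}\le1$. It gives jointly Gaussian curves with $\Sigma_{kk}=K$ and, for distinct $k,l\le d$,
$$\Sigma_{kp}=\sum_{a,a'}(\mu_a\mu_{a'})^{1/2}(\Lambda_k)_{aa'}\,\phi_a\otimes\phi_{a'},\qquad\Sigma_{kl}=\sum_{a,a'}(\mu_a\mu_{a'})^{1/2}(\Lambda_k\Lambda_l^{\rm T})_{aa'}\,\phi_a\otimes\phi_{a'}.$$
The first expression has the form required by Lemma A8, with norm $\rho$. We use the second to define $\Sigma_{kl}$ for every sign array.

Let $\mathcal G$ consist of the arrays such that, for all $k\le d$,
$$\text{(a)}\quad\|\Lambda_k\|_{\rm op}\le1/2,\qquad\qquad\text{(b)}\quad\sum_{l\le d,\,l\ne k}\|\Sigma_{kl}\|_{\mathcal S}^2\le(d-1)\rho^2.$$
By Jensen's inequality, (b) implies (S.5). It remains to bound the size of $\mathcal G$ and the divergences.

*Size of $\mathcal G$.* Draw $\sigma$ uniformly. The operator norm of an $N\times N$ matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere. Such a net can be chosen with at most $9^N$ points. By Hoeffding's inequality, a random sign matrix has norm above $8\sqrt N$ with probability at most $9^{2N}e^{-8N}\le e^{-3N}$. Since $d\le p\le e^n$, requirement (a) fails with probability at most $d\sum_he^{-3N_h}\le3e^{-2n}\le1/8$.

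Requirement (b) is void if $d=1$. Otherwise, for $a,a'\in I_h$, write
$$(\Lambda_k\Lambda_l^{\rm T})_{aa'}=\beta^2N_h^{-1/2}S_{aa'},\qquad S_{aa'}=N_h^{-1/2}\sum_{i\in I_h}\sigma_{k,ai}\sigma_{l,a'i}.$$
Then $\|\Sigma_{kl}\|_{\mathcal S}^2=\beta^2\rho^2U_{kl}$, where $U_{kl}$ is a fixed convex combination of the $S_{aa'}^2$. Given $\Lambda_k$, each $S_{aa'}$ is a normalized Rademacher sum, so its conditional expectation of $\exp(S_{aa'}^2/4)$ is at most $\sqrt2$. By convexity, $\mathbb E\{\exp(U_{kl}/4)\mid\Lambda_k\}\le\sqrt2$. The $U_{kl}$, $l\ne k$, are conditionally independent. Markov's inequality and a union bound over $k$ show that (b) fails with probability at most $d(\sqrt2e^{-64})^{d-1}\le1/8$. Hence $\mathcal G$ contains at least three quarters of the cube.

*Divergences.* Let $\sigma,\sigma'\in\mathcal G$ differ in one entry of $\Lambda_k$. Given $\mathbf z_p$, the modified score vectors are independent, and only the $k$th conditional law changes. The divergence is therefore at most that between $N(0,\Gamma)$ and $N(0,\Gamma')$, where
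$$\Gamma=\begin{pmatrix}I&\Lambda_k\\\Lambda_k^{\rm T}&I\end{pmatrix}$$
and $\Gamma'$ is defined in the same way from $\sigma'$.

By (a), $\Gamma'\succeq I/2$. Also $\|\Gamma-\Gamma'\|_{\rm F}^2\le8\beta^2/n$. The eigenvalues $x_i$ of $\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}$ thus satisfy $\sum_ix_i^2\le32\beta^2/n=1/(8n)$. In particular $|x_i|\le1/2$, and the divergence is at most
$$\frac12\sum_i\{x_i-\log(1+x_i)\}\le\frac12\sum_ix_i^2\le\frac1{16n}.$$
Lemma A8 completes the proof. $\square$

**Proof of (8) in Theorem 3.** If $p^{1-\gamma}\ge16$, use Lemma A7 when $\omega_r\ge\alpha_r$ and Lemma A9 otherwise. Then apply (S.4).

If $p^{1-\gamma}<16$, then $\log p$ is bounded in terms of $\gamma$. We have $\omega_1\le\min(\eta^{1/2},\|K\|_{\mathcal S})$ and $\|K\|_{\mathcal S}^2/n\le\alpha_2^2$. Hence $\omega_r\le(\log p)^{1/2}\alpha_r$ for each $r$, and Lemma A9 with (S.4) suffices.

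The distributions used for $r=2$ have Gaussian curves, and those used for $r=3$ are jointly Gaussian. $\square$

## B Examples

### B.1 Verification of the moment conditions

Condition 2 implies Condition 1, by (S.3) with $B=I$. If $\mathbb EY_j(u)^4\le\kappa\Sigma_{jj}(u,u)^2$ for all $u$, Minkowski's integral inequality gives
$$(\mathbb E\|Y_j\|^4)^{1/2}\le\int_{\mathcal U}\{\mathbb EY_j(u)^4\}^{1/2}\,du\le\kappa^{1/2}t_j,$$
which is again Condition 1.

Now let $Y_j=B_j\boldsymbol\zeta$, where each $B_j:\ell_2\to L_2(\mathcal U)$ is Hilbert–Schmidt. Suppose that the $\zeta_l$ are independent, with mean zero, unit variance and $\mathbb E\zeta_l^4\le\kappa$. Expanding the fourth power gives $\mathbb E(\sum_lw_l\zeta_l)^4\le\kappa(\sum_lw_l^2)^2$, so Condition 2 holds. With $N=B_j^*AB_k$,
$$\mathrm{var}\langle A,Y_j\otimes Y_k\rangle=\sum_lN_{ll}^2(\mathbb E\zeta_l^4-1)+\sum_{l<l'}(N_{ll'}+N_{l'l})^2\le\kappa\|N\|_{\rm F}^2=\kappa\,\mathbb E\langle A,Y_j\otimes Y_k'\rangle^2.$$
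Thus Condition 3 holds. Jointly Gaussian curves have this form by the Karhunen–Loève expansion.

### B.2 Standardization by the sample variance factor

The estimator of Fang et al. (2024) is $\widehat\Theta_{jk}^{1/2}s_\lambda(S_{jk}/\widehat\Theta_{jk}^{1/2})$ with $\lambda=\delta\eta^{1/2}$ for a fixed $\delta>0$. Here $S_{jk}$ is the sample covariance function and
$$\widehat\Theta_{jk}=\frac1n\sum_i\big\{(X_{ij}-\bar X_j)\otimes(X_{ik}-\bar X_k)-S_{jk}\big\}^2.$$

Let $X_{ij}(u)\equiv\xi_{ij}$ on $[0,1]$, with independent standard normal $\xi_{ij}$, and suppose that $n^{2/3}\ll\log p\ll n$. All their assumptions other than the growth condition hold, with $q=0$ and $s_0=1$.

Let $j$ maximize $|\xi_{1j}|$. Then $\xi_{1j}^2/(2\log p)\to1$ in probability, while $\xi_{2j},\dots,\xi_{nj}$ remain independent standard normal. Hence $\bar X_j\to0$ and $S_{jj}\to1$ in probability. Keeping only the term $i=1$ shows that $\widehat\Theta_{jj}\ge(\log p)^2/n$ with probability tending to one. Consequently, with probability tending to one,
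$$\|S_{jj}/\widehat\Theta_{jj}^{1/2}\|_{\mathcal S}\le2n^{1/2}/\log p\le\lambda.$$
This entry is then set to zero, and the loss is at least one. In the same model, Theorem 1 gives $\|\widehat{\boldsymbol\Sigma}^{(r)}-\boldsymbol\Sigma\|_1=O_P(\eta^{1/2})=o_P(1)$ for each $r$.
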